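# The Sample Size Needed to Estimate the Best Fit in Weakly Correlated Gaussian Panels

Claude

*Autonomous unpublished manuscript*

JEL classification: C13, C53, C55

**Abstract**

Groen and Kapetanios argue that partial least squares (PLS) recovers the error variance of a regression on $N$ weakly correlated predictors. Their argument needs a sample size $T$ much larger than $N$. We ask how small $T$ can be when any estimator is allowed. We consider independent Gaussian observations with zero means, unit predictor variances, coefficients that are $O(N^{-1/2})$, and unknown cross-correlations whose absolute values sum to at most $s=o(N)$. Up to an arbitrarily small power, the answer is
$$T^*=\sqrt N+s^2/N .$$
An explicit estimator is uniformly consistent when $T/T^*\to\infty$. When $T\le (T^*)^{1-\delta}$ for a fixed $\delta>0$, no estimator is uniformly consistent, even if all coefficients are positive and within a factor of three of each other. Unknown cross-correlation therefore leaves the required order of $T$ unchanged up to $s=N^{3/4}$ and raises its exponent beyond that point.

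Key words: data-rich forecasting, weak factors, partial least squares, error variance, minimax lower bounds

## 1 Introduction

A forecaster with a large panel of indicators would like to know how much of the target variable the panel can explain. The benchmark is the error variance of the population regression on all indicators, or equivalently the population $R^2$. When there are more indicators than observations, least squares fits the sample perfectly and says nothing about this benchmark.

Groen and Kapetanios (2009), henceforth GK, study the question for panels with a weak factor structure. Their Assumption 4 has two parts. The absolute cross-correlations of the predictors sum to $o(N)$, and no regression coefficient dominates the others. Their Theorem 2 asserts that the residual variance of a one-factor PLS regression is then consistent for the population error variance. The last step of their argument requires $N/T\to0$, which is demanding in a data-rich setting.

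Two extreme cases are well understood. If the predictor covariance matrix is known, $T\gg\sqrt N$ observations suffice (Dicker (2014)). If it is unknown and restricted only through its eigenvalues, consistency requires $T\ge N^{1-o(1)}$ (Verzelen and Gassiat (2018), Kong and Valiant (2018)). Neither result covers GK's setting, where the matrix is unknown and close to the identity only in an entrywise sense.

We determine the exponent of the required sample size across this setting, for Gaussian panels with standardized predictors. Let $s$ bound the total absolute cross-correlation. Our main result is a lower bound for all estimators: a sample that is polynomially smaller than $\sqrt N+s^2/N$ is insufficient. If the constant in the bound on the coefficients is large enough, such a sample cannot even separate a population $R^2$ near zero from one near one. We also give an estimator that attains the exponent without estimating any cross-correlation. To our knowledge both bounds are new in the range between the two extreme cases. Neither relies on GK's Theorem 2.

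Section 2 reviews earlier methods and lower bounds. Section 3 states the assumptions and results, and Section 4 constructs the panels behind the lower bound. Section 5 concludes. The main proofs are in the appendices.

## 2 Existing Approaches to Estimating the Best Fit

We work with the regression
$$y_t=\alpha'x_t+\epsilon_t,\qquad t=1,\dots,T, \tag{1}$$
where $x_t$ is $N\times1$ with covariance matrix $\Sigma$, and $\epsilon_t$ is independent of $x_t$ with variance $\sigma^2$. Write $\sigma_y^2=\operatorname{Var}(y_t)$, $R^2=1-\sigma^2/\sigma_y^2$, $X=(x_1\cdots x_T)'$ and $y=(y_1\cdots y_T)'$.

*Residual Variances*

The first PLS factor is proportional to $XX'y$. For Gaussian data with $\Sigma=I$ and $T=o(N)$, the matrix $XX'/N$ approaches the identity in operator norm. The factor is then asymptotically parallel to $y$, and the PLS residual variance tends to zero regardless of $\sigma^2$. Samples with $T=o(N)$ call for a different estimator.

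*Moment Estimators*

When $\Sigma=I$, the population $R^2$ is the sum of the squared marginal correlations. Dicker (2014) removes the sampling bias from a statistic of this type. His extensions to unknown $\Sigma$ require either an operator-norm consistent estimate of it or conditions that tie $\alpha$ to its spectrum; see also Schwartzman *et al.* (2019). GK's assumption supplies neither. Kong and Valiant (2018) avoid such conditions by using higher moments, but their error bound does not vanish when $T\le N^{1-\delta}$.

*Lower Bounds*

The $\sqrt N$ barrier at $\Sigma=I$ comes from work on signal detection (Verzelen and Villers (2010), Ingster *et al.* (2010)). For unknown $\Sigma$, Verzelen and Gassiat (2018) and Kong and Valiant (2018) obtain much larger lower bounds, over classes that do not limit the total cross-correlation. Confining such examples to a small sub-panel would concentrate the coefficients there, in conflict with the second part of GK's assumption.

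We borrow the idea of matching spectral moments from this literature. We combine it with the matching of coordinatewise moments used by Lepski *et al.* (1999) and Cai and Low (2011). The two kinds of moments interact, so we have to match a larger family, indexed by trees. Trees play a similar role in the analysis of message passing algorithms (Bayati *et al.* (2015)). To pass from matched moments to total variation distance we use the cumulant expansion of Khorunzhy *et al.* (1996).

## 3 The Required Sample Size

### 3.1 Assumptions and the Lower Bound

Let $1\le s\le N$ and $A\ge1$. Both $s$ and $T$ may depend on $N$, and all limits are taken as $N\to\infty$.

**Assumption 1** *The pairs $(x_t,y_t)$ in (1) are i.i.d. Gaussian with mean zero. The matrix $\Sigma$ is positive definite with unit diagonal, and*
$$\|\Sigma-I\|_1:=\sum_{i\ne j}|\Sigma_{ij}|\le s .$$

**Assumption 2** *$\max_i|\alpha_i|\le A/\sqrt N$ and $A^{-1}\le\sigma^2\le A$.*

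Let $\mathcal P(s,A)$ be the set of models that satisfy both assumptions. Let $\mathcal P_+(s)\subset\mathcal P(s,3)$ consist of those with
$$1\le\sqrt N\alpha_i\le3\ \text{ for all } i,\qquad 1\le\sigma^2\le2 .$$

**Remark 1** *The entrywise norm in Assumption 1 is the one used in GK's Appendix B. When $s=o(N)$, models in $\mathcal P_+(s)$ meet both requirements of their Assumption 4. They also satisfy their Assumption 5, because $\operatorname{Var}(x_{it}y_t)$ is uniformly bounded. A lower bound over $\mathcal P_+(s)$ carries over to any larger class, including classes with serially dependent or non-Gaussian data.*

Recall that $T^*=\sqrt N+s^2/N$.

**Theorem 1** *Fix $\delta\in(0,1)$ and $\eta\in(0,1/2)$. There is a constant $A=A(\delta,\eta)$ such that, whenever $T\le(T^*)^{1-\delta}$, there are for all large $N$ two priors $\Pi_0,\Pi_1$ on $\mathcal P(s,A)$ with the following properties.*

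1. *Under both priors, $\sigma_y^2=1$ and the eigenvalues of $\Sigma$ lie in $[A^{-1},A]$.*
2. *$R^2\le\eta$ under $\Pi_0$, and $R^2\ge1-\eta$ under $\Pi_1$.*
3. *The total variation distance between the two marginal distributions of $(X,y)$ tends to zero.*

**Proof:** See Section 4 and Appendix A.

The term $s^2/N$ has a simple origin. Suppose that $m$ of the predictors, which we call hubs, each have correlations of order $(mN)^{-1/2}$ with the rest of the panel. The total cross-correlation is of order $\sqrt{mN}$, so Assumption 1 permits $m$ of order $s^2/N$. If these correlations line up with $\alpha$, each hub acquires a correlation of order $m^{-1/2}$ with the target. Together the hubs add a constant to the sum of squared marginal correlations, but they add no explanatory power. When $T\ll m$, each of these marginal correlations is below the sampling noise. Theorem 1 shows that hubs can be arranged so that no other feature of the data allows one to correct for them.

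### 3.2 An Estimator That Attains the Exponent

To limit the influence of the hubs, we replace the square in the moment estimator by a bounded function. The cosine is convenient because its Gaussian expectation is explicit. Jin (2008) uses the same device to estimate the proportion of non-zero normal means.

**Algorithm 1**

1. Compute $Z_i=\sum_t x_{it}y_t/\|y\|$ for $i=1,\dots,N$.
2. For a frequency $\omega>0$, compute
$$\hat R^2_\omega=\frac{2}{\omega^2T}\sum_{i=1}^N\left(1-e^{\omega^2/2}\cos\omega Z_i\right).$$
3. Let $\bar R^2_\omega$ be the point of $[0,1]$ nearest to $\hat R^2_\omega$, and set $\hat\sigma^2_\omega=(1-\bar R^2_\omega)\|y\|^2/T$.

**Theorem 2** *Under Assumptions 1 and 2, for every $\omega\in[T^{-1/2},1]$,*
$$E|\hat\sigma^2_\omega-\sigma^2|\le C\left(\frac1{\sqrt T}+\frac{\sqrt N}{T}+\frac{s}{\omega\sqrt{NT}}+\frac{\omega^2T}{N}+\frac sN\right), \tag{2}$$
*where $C$ depends only on $A$.*

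**Proof:** See Appendix B.

The theorem needs no further bound on the eigenvalues of $\Sigma$, and the estimator takes $O(NT)$ operations. When $T=o(N)$ one can use $\omega=1$, which requires no knowledge of $s$.

### 3.3 Combining the Two Bounds

**Corollary 1**

*(i) If $s=o(N)$ and $T/T^*\to\infty$, then $\hat\sigma^2_\omega$ with $\omega=\min\{1,(s/N)^{1/3}(N/T)^{1/2}\}$ is uniformly consistent over $\mathcal P(s,A)$, for every fixed $A$.*

*(ii) For each $\delta\in(0,1)$ there is $c_\delta>0$ such that $T\le(T^*)^{1-\delta}$ implies*
$$\liminf_{N\to\infty}\ \inf_{\hat\sigma^2}\ \sup_{\mathcal P_+(s)}P\left(|\hat\sigma^2-\sigma^2|\ge c_\delta\right)\ge\tfrac12 .$$

**Proof:** The frequency in (i) lies in $[T^{-1/2},1]$. With it, the right side of (2) is at most a constant times
$$T^{-1/2}+\sqrt N/T+s/\sqrt{NT}+(s/N)^{2/3},$$
which tends to zero.

For (ii), take the priors of Theorem 1 with $\eta=1/4$. Replace $y_t$ by
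$$y_t/A+2N^{-1/2}\textstyle\sum_i x_{it}+e_t,$$
where the $e_t$ are independent standard normal variables. This cannot increase the total variation distance. The new coefficients are $\alpha_i/A+2/\sqrt N$ and the new error variance is $1+(1-R^2)/A^2$. The new models therefore lie in $\mathcal P_+(s)$, and their error variances under the two priors are at least $1/(2A^2)$ apart. An error smaller than $c_\delta=1/(4A^2)$ would identify the prior, and no test does so with average success probability above $1/2+o(1)$. ∎

In particular, let $s=N^\mu$ with $0\le\mu<1$ and let $T\asymp N^\nu$. Uniformly consistent estimation over $\mathcal P_+(s)$ is possible if
$$\nu>\max\{1/2,\ 2\mu-1\},$$
and impossible if the inequality is reversed. The choice $s=N/\log N$ shows that, under $s=o(N)$ alone, no estimator can replace GK's sample size requirement by $T\asymp N^{1-\delta}$.

**Remark 2** *GK suggest that their restriction on the coefficients can be weakened. It cannot be weakened to a bound on $\|\alpha\|$ without cost. Apply Corollary 1(ii) to a panel of $\lfloor s\rfloor\to\infty$ predictors with total cross-correlation at most $\lfloor s\rfloor$, and add independent predictors with zero coefficients. Then $\|\alpha\|\le3$, and uniform consistency fails for $T\le s^{1-\delta}$. For $1/2<\mu<1$ this is a strictly larger exponent than the one above.*

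## 4 The Least Favorable Panels

We build a path of priors indexed by $\tau\in[0,1]$. Along the path, one component of the signal grows from zero until it explains almost all of the target. A bounded number of other components, each with its own hubs, have little explanatory power and are adjusted to conceal this change.

Put $K=\lceil2/\delta\rceil$ and
$$M(\theta)=\begin{pmatrix}0&\theta\\ \theta&\theta^2\end{pmatrix},\qquad \pi_\ell(\theta^2)=(1,\theta)\,M(\theta)^{\ell-1}\,(1,\theta)' .$$

**Lemma 1** *There are an integer $B$, numbers $\theta_0=0$ and $\theta_1,\dots,\theta_B>0$, and smooth functions $a_0,\dots,a_B$ on $[0,1]$, all depending only on $K$ and $\eta$, such that:*

*(i) $a_0(\tau)=\tau\sqrt{1-\eta/2}$ and $\sum_{b\ge1}a_b(\tau)^2\le\eta/4$;*

*(ii) $\sum_{b\ge0}a_b(\tau)^2\pi_\ell(\theta_b^2)$ is constant in $\tau$ for $1\le\ell\le K$;*

*(iii) $\sum_{b\ge1}a_b(\tau)^LQ(\theta_b)$ is constant in $\tau$ for every function $Q$ and every even $L$ with $4\le L\le2K^2$.*

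**Proof:** See Appendix A.1.

We refer to $b=0,\dots,B$ as blocks and distinguish two cases.

**Case I:** $s\ge N^{3/4}$. Use all the blocks, and set $m=c_0s^2/N$ with $c_0=\{1+6\sum_b(\theta_b+\theta_b^2)\}^{-2}$.

**Case II:** $s<N^{3/4}$. Use only block $0$, and set $m=N$. This case gives the known $\sqrt N$ barrier and is included for completeness.

In both cases the hypothesis of Theorem 1 gives
$$c_0\sqrt N\le m\le N,\qquad T\le Cm^{1-\delta}. \tag{3}$$

Let $\xi$ be a symmetric, finitely supported random variable whose first $K+1$ moments are those of $N(0,1)$. Gauss–Hermite quadrature provides one. For each block draw $v_b,u_b\in\mathbb R^N$, with all entries independent:

- an entry of $v_b$ is distributed as $\xi/\sqrt N$;
- an entry of $u_b$ equals $\pm m^{-1/2}$ with probability $m/(2N)$ each, and is zero otherwise.

The support of $u_b$ is the set of hubs of block $b$. Let $W$ have columns $v_0,u_0,v_1,u_1,\dots$, and let $M$ be block diagonal with blocks $M(\theta_b)$. Put
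$$a=(a_0,0,a_1,0,\dots)',\qquad h=(I+M)a=(a_0,a_0\theta_0,a_1,a_1\theta_1,\dots)' .$$
We define the covariance matrix $\Gamma_\tau(W)$ of $(y_t,x_t')'$ by
$$\operatorname{Var}(y_t)=1,\qquad \operatorname{Cov}(x_t,y_t)=Wh(\tau),\qquad \Sigma=I+WMW'-\Delta, \tag{4}$$
where $\Delta$ is the diagonal part of $WMW'$.

The zero in $M(\theta)$ keeps the dense matrices $v_bv_b'$ out of $\Sigma$, so the total cross-correlation is small. The choice $h=(I+M)a$ makes the regression coefficients close to $\sum_ba_bv_b$, so they are not unusually large on the hubs. The priors $\Pi_0$ and $\Pi_1$ are the laws of (4) at $\tau=0$ and $\tau=1$, conditioned on an event whose probability tends to one.

## 5 Conclusions

For standardized Gaussian panels with dense coefficients and total cross-correlation at most $s=o(N)$, the sample size needed to estimate the best fit has the exponent of $\sqrt N+s^2/N$. The condition $N/T\to0$ can thus be relaxed by a power of $N$ when $s$ is polynomially smaller than $N$, though not by using the PLS residual variance. It cannot be relaxed by any power under $s=o(N)$ alone.

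These results concern measuring the best fit, and not constructing a forecast that attains it. They leave open the subpolynomial factors in the threshold. Our upper bound uses Gaussianity, independence over time and known predictor variances, and we have not extended it beyond these conditions.

# Appendices

## A Proof of Theorem 1

Constants in this appendix depend only on $\delta$ and $\eta$, and $N$ is large. The norm $\|\cdot\|$ is Euclidean for vectors and arrays, and is the operator norm for matrices.

### A.1 Proof of Lemma 1

Write $\psi=\theta^2$. Since $M(\theta)^2=\psi M(\theta)+\psi I$,
$$\pi_1=1+\psi,\qquad \pi_2=2\psi+\psi^2,\qquad \pi_{\ell+2}=\psi(\pi_{\ell+1}+\pi_\ell).$$
Thus $\pi_\ell$ has degree exactly $\ell$, and $1,\pi_1,\dots,\pi_K$ form a basis of the polynomials of degree at most $K$. Define a linear functional on this space by
$$\Lambda(1)=0,\qquad \Lambda(\pi_\ell)=\pi_\ell(0)\quad(1\le\ell\le K).$$
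It is non-zero because $\pi_1(0)=1$.

Let $l_1,\dots,l_{K+1}$ be the Lagrange polynomials for the nodes $1,\dots,K+1$. For any $H>0$,
$$\Lambda(P)=\sum_{j=1}^{K+1}\lambda_jP(jH),\qquad \lambda_j=\Lambda\big(l_j(\cdot/H)\big).$$
Because $\Lambda(1)=0$, we have $\lambda_j=O(1/H)$ as $H\to\infty$.

The map from $\phi\in\mathbb R^{K^2}$ to its first $K^2$ power sums has a nonsingular Jacobian at $(1,2,\dots,K^2)$, by the Vandermonde formula. The inverse function theorem gives $\zeta_0>0$ and a smooth curve $\phi(\zeta)$, $|\zeta|\le\zeta_0$, with positive entries and
$$\sum_k\phi_k(\zeta)=\text{const}+\zeta,\qquad \sum_k\phi_k(\zeta)^p=\text{const}\quad(2\le p\le K^2).$$

Define $a_0$ as in (i), and put $\chi=\max_j|\lambda_j|/\zeta_0$. Index the blocks $b\ge1$ by pairs $(j,k)$ with $j\le K+1$ and $k\le K^2$, and set
$$\theta_{jk}^2=jH,\qquad a_{jk}(\tau)=\left\{\chi\,\phi_k\!\left(-\lambda_ja_0(\tau)^2/\chi\right)\right\}^{1/2}.$$
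Since $\chi=O(1/H)$, (i) holds for a large fixed $H$. The sum in (ii) equals a constant plus $a_0^2\{\pi_\ell(0)-\Lambda(\pi_\ell)\}$, so it is constant. Finally, $\sum_ka_{jk}^L$ is constant for each $j$ and each $L$ in (iii), which proves (iii). ∎

### A.2 The Models Belong to the Class

Let $\xi_*\ge1$ bound $|\xi|$. For a small constant $\gamma\in(0,1/4)$, define
$$G=\{\|W'W-I\|\le\gamma\},\qquad \mathcal D=\{W:\ \|W'W-I\|\le2\gamma,\ \max_{i,c}|w_{ic}|\le\xi_*/\sqrt m\}.$$
Each entry of $W'W-I$ is a sum of independent centered variables that are bounded by $C/m$ and have total variance at most $C/m$. Bernstein's inequality gives
$$P(\|W'W-I\|>\gamma/2)\le Ce^{-m/C}. \tag{5}$$

*Eigenvalues.* Suppose first that $W'W=I$, and omit $\Delta$. Then (4) is the covariance matrix of
$$x=\Big(I+\sum_b\theta_bu_bv_b'\Big)e,\qquad y=\sum_ba_bv_b'e+(1-\|a\|^2)^{1/2}e_0,$$
with $(e_0,e)$ standard normal. This linear map and its inverse have bounded norms. Indeed, $1-\|a\|^2\ge\eta/4$, and the matrix in the first equation has inverse $I-\sum_b\theta_bu_bv_b'$.

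A general $W\in\mathcal D$ is within $2\gamma$ of $W(W'W)^{-1/2}$, which has orthonormal columns, and $\|\Delta\|\le C/m$. We can therefore fix $\gamma$ so that
$$C^{-1}I\preceq\Gamma_\tau(W)\preceq CI\qquad\text{for all }W\in\mathcal D,\ \tau\in[0,1]. \tag{6}$$

*Cross-correlation.* In Case II, $\Sigma=I$. In Case I, on $G$, we have $\|u_b\|_1=\sqrt m\|u_b\|^2\le2\sqrt m$ and $\|v_b\|_1\le\sqrt{2N}$. Hence
$$\|\Sigma-I\|_1\le\sum_b\left(2\theta_b\|u_b\|_1\|v_b\|_1+\theta_b^2\|u_b\|_1^2\right)\le6\sum_b(\theta_b+\theta_b^2)\sqrt{mN}\le s .$$

*Coefficients.* Let $d=(I-W'W)a$. Its entries involve only $v_b'v_b-1$ and the inner products of the $v_b$ with other columns. These have mean zero and variance $O(1/N)$. The event
$$G'=G\cap\{\|d\|\le m^{1/4}N^{-1/2}\text{ for }\tau=0,1\}$$
therefore has probability tending to one.

Work on $G'$, with $\tau\in\{0,1\}$. Put $\alpha^\circ=Wa=\sum_ba_bv_b$, so that $\|\alpha^\circ\|_\infty\le C/\sqrt N$. The true coefficient vector is $\alpha=\Sigma^{-1}Wh=\alpha^\circ+\Sigma^{-1}r$, where
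$$r=Wh-\Sigma\alpha^\circ=WMd+\Delta\alpha^\circ .$$
The rows of $W$ have norm $O(m^{-1/2})$. Together with (3), this gives
$$\|r\|\le Cm^{1/4}N^{-1/2},\qquad \|r\|_\infty\le Cm^{-1/4}N^{-1/2}.$$
The rows of $\Sigma-I$ also have norm $O(m^{-1/2})$. From $\Sigma^{-1}r=r-(\Sigma-I)\Sigma^{-1}r$ and (6), we obtain
$$\|\alpha-\alpha^\circ\|_\infty\le Cm^{-1/4}N^{-1/2}.$$
It follows that $\|\alpha\|_\infty\le C/\sqrt N$ and
$$R^2=\alpha'Wh=(a-d)'h+o(1)=\sum_ba_b^2+o(1).$$

By Lemma 1(i), $R^2\le\eta$ at $\tau=0$, and $1-\eta\le R^2\le1-\eta/8$ at $\tau=1$. Let $\Pi_\tau$ be the law of (4) given $G'$. For a large enough $A$, both priors are supported on $\mathcal P(s,A)$ and have properties 1 and 2.

### A.3 Two Auxiliary Results

Let $g$ be a smooth, compactly supported function of the sample with $|g|\le1$. Write $\langle\cdot\rangle$ for expectation over a sample with covariance matrix $\Gamma_\tau(W)$. Put $x_{0t}=y_t$, and for $0\le i,j\le N$ define
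$$D_{ij}=\sum_{t=1}^T\frac{\partial^2}{\partial x_{it}\,\partial x_{jt}}\quad(i\ne j),\qquad D_{ii}=0 .$$
By the heat equation for the Gaussian density, the derivative of $\langle f\rangle$ with respect to the off-diagonal covariance $\Gamma_{ij}=\Gamma_{ji}$ is $\langle D_{ij}f\rangle$.

**Lemma 2** *For $W\in\mathcal D$ and any real array $S$,*
$$\Big|\sum S_{i_1j_1\cdots i_kj_k}\langle D_{i_1j_1}\cdots D_{i_kj_k}g\rangle\Big|\le C_kT^{k/2}\|S\| .$$

**Proof:** The sum is the inner product of the array $\langle\nabla^{2k}g\rangle$ with an array of norm at most $T^{k/2}\|S\|$. Let $\tilde g$ be $g$ expressed as a function of the whitened, standard normal sample. By (6), $\|\langle\nabla^{2k}g\rangle\|\le C^k\|E\nabla^{2k}\tilde g\|$. Gaussian integration by parts and Bessel's inequality for the multivariate Hermite polynomials $\mathrm{He}_{\mathbf n}$ give
$$\|E\nabla^{2k}\tilde g\|^2=\sum_{|\mathbf n|=2k}\frac{(2k)!}{\mathbf n!}\,(E\,\tilde g\,\mathrm{He}_{\mathbf n})^2\le(2k)!\,E\tilde g^2\le(2k)! .\qquad ∎$$

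**Lemma 3** (cumulant expansion) *Let $w$ be a bounded symmetric random variable with cumulants $\kappa_p$. Let $f$ be smooth on the convex hull $J$ of its support. Then*
$$\Big|E\,wf(w)-\sum_{p=1}^K\frac{\kappa_{p+1}}{p!}Ef^{(p)}(w)\Big|\le C_K\,E|w|^{K+2}\sup_J|f^{(K+1)}| .$$

**Proof:** The left side vanishes for polynomials of degree at most $K$, by the recursion between moments and cumulants. Subtract from $f$ its Taylor polynomial of degree $K$ at zero. Then use $|\kappa_{p+1}|\le C_KE|w|^{p+1}$ and Hölder's inequality. ∎

Let $\kappa_p(c)$ denote the cumulants of an entry in column $c$ of $W$. Odd cumulants vanish, $\kappa_2(c)=1/N$, and
$$|\kappa_p(c)|+E|w_{ic}|^p\le CN^{-1}m^{-(p-2)/2},\qquad 2\le p\le K+2. \tag{7}$$
For the columns $v_b$, the cumulants of orders $3,\dots,K+1$ are zero.

### A.4 Reduction to Trees

Write $E_*[\,\cdot\,]=E[1_G\,\cdot\,]$ for expectation over $W$ on $G$, and let $F(\tau)=E_*\langle g\rangle$. We will show that
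$$F'(\tau)=o(1)\quad\text{uniformly in }\tau\text{ and }g. \tag{8}$$
This proves property 3, because $P(G')\to1$ and functions such as $g$ determine the total variation distance. Only $h$ depends on $\tau$, so, with a dot denoting $d/d\tau$,
$$F'(\tau)=\sum_c\dot h_c\sum_{i=1}^NE_*\big[w_{ic}\langle D_{0i}g\rangle\big]. \tag{9}$$

*Diagrams.* A diagram consists of a coefficient $q$ and a finite multigraph on a vertex set $V\cup\{0\}$. Every vertex of $V$ meets at least one edge and is either open or closed. An open vertex $z$ has a color $c(z)$, which is a column index of $W$. The value of the diagram is
$$U=q\sum_{\iota:V\to\{1,\dots,N\}}\ \prod_{z\text{ open}}w_{\iota(z),c(z)}\ \Big\langle\prod_{\text{edges }zz'}D_{\iota(z)\iota(z')}\,g\Big\rangle,\qquad \iota(0)=0 .$$
The labels $\iota(z)$ need not be distinct. The weight of the diagram is
$$\operatorname{wt}(U)=|q|\,N^{\#\text{closed}/2}\,T^{\#\text{edges}/2}.$$
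All diagrams below have bounded size.

A labeling can be read off from the labels at the ends of the edges. The array to which Lemma 2 applies therefore has squared norm $q^2N^{\#\text{closed}}\prod_{z\text{ open}}\|W_{\cdot c(z)}\|^2$. Hence
$$|U|\le C\operatorname{wt}(U)\quad\text{on }\mathcal D. \tag{10}$$
Equation (9) is a sum of expected values of diagrams with one open vertex, one edge and weight at most $C\sqrt T$.

*Closing a vertex.* Let $z$ be an open vertex of color $c$. Write $U=\sum_iw_{ic}f_i(W)$, where $f_i$ is obtained by fixing $\iota(z)=i$ and deleting the factor belonging to $z$. By (4), for any function $f$ obtained by differentiating $g$,
$$\frac{\partial\langle f\rangle}{\partial w_{ic}}=h_c\langle D_{0i}f\rangle+\sum_{c'}M_{cc'}\sum_jw_{jc'}\langle D_{ij}f\rangle .$$
Each differentiation of $f_i$ with respect to $w_{ic}$ thus gives a bounded sum of terms. Each term results from one of three moves:

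- **(a)** add an edge from $z$ to $0$, and multiply $q$ by $h_c$;
- **(b)** add an edge from $z$ to a new open vertex of some color $c'$, and multiply $q$ by $M_{cc'}$;
- **(c)** merge another open vertex of color $c$ into $z$, and delete its factor.

Move (c) arises when the derivative falls on an explicit factor $w_{jc}$. Each move adds at most one edge, so the argument for (10) gives
$$|\partial^pf_i/\partial w_{ic}^p|\le CT^{p/2}\operatorname{wt}(U)\quad\text{on }\mathcal D,\qquad 0\le p\le K+1. \tag{11}$$

Let $G_{ic}$ be the event $G$ evaluated with $w_{ic}$ set to zero. It is independent of $w_{ic}$. Moving $w_{ic}$ within the convex hull of its support changes $W'W$ by $O(1/m)$. So on $G\cup G_{ic}$ this whole segment lies in $\mathcal D$, and the symmetric difference of $G$ and $G_{ic}$ is contained in the event in (5).

Now replace $1_G$ by $1_{G_{ic}}$, apply Lemma 3 conditionally on the other entries of $W$, and restore $1_G$. By (5), (7) and (11),
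$$E_*U=\sum_{p=1}^K\frac{\kappa_{p+1}(c)}{p!}\sum_iE_*\frac{\partial^pf_i}{\partial w_{ic}^p}+O\Big(\operatorname{wt}(U)\big\{\sqrt T\,(T/m)^{K/2}+N^Ce^{-m/C}\big\}\Big). \tag{12}$$

The main term is a bounded sum of expected values of diagrams in which $z$ is closed. Consider one produced by $p$ moves, of which $k$ are of type (c). By (7), and since $T\le m$ for large $N$, its weight is at most
$$C\operatorname{wt}(U)\,N^{1/2}\,N^{-1}m^{-(p-1)/2}\,T^{(p-k)/2}\le C\operatorname{wt}(U)\,(T/N)^{1/2}\,T^{-k/2}. \tag{13}$$

*Iteration.* Start from (9), and repeatedly apply (12) to the oldest open vertex of each diagram. Stop expanding a diagram when any of the following holds.

1. A move of type (c) has occurred. By (13), the weight is at most $C(T/N)^{1/2}=o(1)$.
2. The diagram has $K$ closed vertices. By (13) and (3), the weight is at most $C\sqrt T(T/N)^{K/2}=o(1)$.
3. The diagram has no open vertex.

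Only a bounded number of diagrams arise, and all have weight at most $C\sqrt T$. By (3) and $K\ge2/\delta$, we have $T(T/m)^{K/2}\le Cm^{-\delta}$, so the errors in (12) sum to $o(1)$. By (10), diagrams stopped for one of the first two reasons also contribute $o(1)$.

It remains to treat the diagrams that have no open vertex, have fewer than $K$ closed vertices, and were built from moves (a) and (b) alone. In Case II, (13) bounds their weights by $CT/\sqrt N$. This is $o(1)$ because $T\le(2\sqrt N)^{1-\delta}$, which proves (8) in that case.

### A.5 Cancellation of the Trees

In Case I, group the remaining diagrams by their history. By this we mean the sequence of orders $p$ and of moves (a) and (b), with colors ignored. A history determines the graph, which is a tree on $V$ together with $L$ edges to vertex $0$. We call these edges legs. Here $1\le L\le K^2+1$.

Only odd $p$ contribute to (12), so every vertex of $V$ has even degree $p+1$. Summing the degrees shows that $L$ is even.

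Since no vertex is open, diagrams with the same history differ only in $q$. Let $c(z)$ be the color that $z$ had while open, and let $z_1$ be the initial vertex. Up to a factor that depends only on the history, the coefficients sum to
$$\sum_{c(\cdot)}\dot h_{c(z_1)}\prod_{\text{other legs }z0}h_{c(z)}\prod_{\text{tree edges }zz'}M_{c(z)c(z')}\prod_{z\in V}\kappa_{\deg z}(c(z)). \tag{14}$$
The tree is connected and $M$ is block diagonal, so all colors in a non-zero term belong to one block. Within block $b$ we have $h=a_b(1,\theta_b)'$, and the column distributions do not depend on $b$. Therefore (14) equals
$$\sum_b\dot a_b\,a_b^{L-1}Q(\theta_b)=\frac1L\,\frac{d}{d\tau}\sum_ba_b^L\,Q(\theta_b), \tag{15}$$
for a function $Q$ that depends on the history and on $N$ and $m$, but not on $b$ or $\tau$.

*Suppose $L=2$.* If the tree has more than one vertex, each of its leaves must carry a leg, because degrees are even. The tree is then a path with one leg at each end. Otherwise it is a single vertex with two legs. In both situations all degrees equal two, so $Q(\theta)=N^{-\ell}\pi_\ell(\theta^2)$ with $\ell=|V|<K$. By Lemma 1(ii), (15) is zero.

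*Suppose $L\ge4$.* By Lemma 1(iii), the blocks $b\ge1$ contribute zero to (15). In block $0$ we have $M(0)=0$, and the entry of $h$ for $u_0$ is identically zero. Only a single vertex with color $v_0$ could contribute. Its degree is $L\le K+1$, and the cumulant of that order vanishes. So (15) is again zero.

Every group of diagrams thus cancels exactly. This proves (8) and completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Constants in this appendix depend only on $A$. Since $\alpha'\Sigma\alpha\le A^2(1+s/N)\le 2A^2$, we have $C^{-1}\le\sigma_y^2\le C$. Put $\beta=\alpha/\sigma_y$, and let $\rho=\Sigma\beta$ be the vector of correlations between the predictors and the target. Then $R^2=\beta'\Sigma\beta$, and the assumptions give
$$\|\beta\|_\infty\le\frac C{\sqrt N},\qquad \|\rho-\beta\|_1\le\frac{Cs}{\sqrt N},\qquad \big|R^2-\|\beta\|^2\big|\le\frac{Cs}N. \tag{16}$$
Let $n=\|y\|^2/\sigma_y^2$, which has the $\chi^2_T$ distribution. Conditionally on $y$,
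$$Z\sim N(\sqrt n\,\rho,\ \Omega),\qquad \Omega=\Sigma-\rho\rho' .$$
Write $\varepsilon=s/(\omega\sqrt{NT})$.

*Conditional mean.* Since $\Omega_{ii}=1-\rho_i^2$,
$$E(\hat R^2_\omega\mid y)=\frac2{\omega^2T}\sum_if(\rho_i),\qquad f(r)=1-e^{\omega^2r^2/2}\cos(\omega\sqrt n\,r).$$
For $|r|\le C$ and $\omega\le1$,
$$|f'(r)|\le C\omega(1+\sqrt n),\qquad \big|f(r)-\tfrac12\omega^2(n-1)r^2\big|\le C\omega^4(1+n)^2r^4 .$$
Use the first bound to replace $\rho_i$ by $\beta_i$, and the second to evaluate $f(\beta_i)$. By (16),
$$\Big|E(\hat R^2_\omega\mid y)-\frac{n-1}T\|\beta\|^2\Big|\le C\Big(\frac{(1+\sqrt n)\,s}{\omega T\sqrt N}+\frac{\omega^2(1+n)^2}{TN}\Big).$$
Taking expectations over $n$ and using (16) again gives
$$E\big|E(\hat R^2_\omega\mid y)-R^2\big|\le C\Big(\frac1{\sqrt T}+\varepsilon+\frac{\omega^2T}N+\frac sN\Big). \tag{17}$$

*Conditional variance.* Put
$$p_i=e^{\omega^2\rho_i^2/2}\cos(\omega\sqrt n\rho_i),\qquad q_i=e^{\omega^2\rho_i^2/2}\sin(\omega\sqrt n\rho_i).$$
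The Gaussian characteristic function yields
$$e^{\omega^2}\operatorname{Cov}(\cos\omega Z_i,\cos\omega Z_j\mid y)=p_ip_j\{\cosh(\omega^2\Omega_{ij})-1\}+q_iq_j\sinh(\omega^2\Omega_{ij}).$$
The $p_i$ and $q_i$ are bounded, and $|\Omega_{ij}|\le1$. Hence
$$\operatorname{Var}(\hat R^2_\omega\mid y)\le\frac C{T^2}\Big(\sum_{i,j}\Omega_{ij}^2+\omega^{-2}q'\Omega q\Big).$$

Because $0\preceq\Omega\preceq\Sigma$,
$$\sum_{i,j}\Omega_{ij}^2\le\sum_{i,j}\Sigma_{ij}^2\le N+s\le2N,\qquad q'\Omega q\le q'\Sigma q\le\|q\|^2+Cs .$$
The function $\sin^2$ is Lipschitz and satisfies $\sin^2u\le u^2$. By (16),
$$\|q\|^2\le C\big(\omega^2n+\omega\sqrt n\,s/\sqrt N\big).$$
Combining these bounds and using $\omega\sqrt T\ge1$, we get
$$E\operatorname{Var}(\hat R^2_\omega\mid y)\le C\Big(\frac N{T^2}+\frac1T+\frac\varepsilon T+\frac{\varepsilon\sqrt N}{\omega T^{3/2}}\Big)\le C\Big(\frac N{T^2}+\frac1T+\varepsilon^2\Big). \tag{18}$$

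By (17) and (18), $E|\hat R^2_\omega-R^2|$ is bounded by the right side of (2). Finally, since $R^2$ and $\bar R^2_\omega$ both lie in $[0,1]$,
$$|\hat\sigma^2_\omega-\sigma^2|\le\sigma_y^2\big(|n/T-1|+|\hat R^2_\omega-R^2|\big).$$
As $E|n/T-1|\le\sqrt{2/T}$, this proves (2). ∎
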